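# How Pulse-and-Glide Driving Ends: Three Transitions to Cruising under a Jerk Penalty

Claude

*Autonomous unpublished manuscript*

This paper examines how pulse-and-glide driving gives way to steady cruising as the penalty on jerk increases. We use the quadratic engine-efficiency model of Whitehair, Denlinger, and Fathy, who obtained a critical penalty by linearization, and we compare cruising with all periodic trajectories. For their vehicle, the transition takes three different forms. (i) At and near 25 m/s, the linearized critical penalty is the exact global threshold, and the oscillation fades to zero amplitude. (ii) From 10 to 15 m/s, and near their critical speed of about 33.8 m/s, the global threshold is strictly larger, and the oscillation ends abruptly at finite amplitude and period. (iii) Just below the speed at which cruising reaches the engine's best efficiency, about 39.5 m/s, the glides keep a finite size but become infinitely rare. The third regime occurs for all positive values of the model parameters. In it, the threshold vanishes as the fourth power of the distance to the best-efficiency speed, with a constant that we compute.

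Topics / Powertrain Control, Optimal Periodic Control

## 1. INTRODUCTION

This paper asks what pulse-and-glide (PnG) driving looks like just before a drivability penalty eliminates it. PnG saves fuel because the engine's fuel rate is a nonconvex function of power. A penalty on jerk charges for each change in propulsive force, and a large enough penalty makes cruising optimal. On the way there, the oscillations could shrink, stop abruptly, or become rare. The answer determines whether a comfort setting tunes PnG gradually or acts as a switch.

The benefit of periodic driving is well established. Gilbert [2] explained it through relaxed steady states. Later studies used the Π-test [3] and Pontryagin methods [4]. For an on/off engine with a switching cost, Chambrion and Millerioux [5] gave conditions under which two-switch cycles are optimal. Closest to our work, Whitehair, Denlinger, and Fathy [1] introduced a quadratic jerk penalty $R$. From the root locus of the linearized optimality conditions, they obtained a critical penalty $R^{\rm crit}$ and a critical speed.

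Tests of this kind [6], [7] are local, which leaves two questions open. First, is $R^{\rm crit}$ ever the penalty at which cruising becomes globally optimal? Second, what happens to the profitable cycles at the true threshold? We show that both answers depend on speed. In particular, we prove a global inequality for the nonlinear model that holds exactly at $R^{\rm crit}$.

Our methods draw on the literature on second-order variational problems [8]–[11]. Cutting trajectories at crossings in the phase plane comes from that work. Related completions of the square appear in [12], oscillating tails at a saddle-focus are exploited in [13], and our estimate of the cost of a fast switch is the standard one from phase transition theory [14], [15]. Abrupt and logarithmic onsets also have a known analogue in commensurate–incommensurate transitions [16]. Our contribution is to prove which transition occurs, globally, in the state-constrained vehicle problem.

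Section 2 formulates the problem and states the results. Section 3 relates the transition to the root locus. Section 4 treats high speeds, and Section 5 treats the vehicle of [1].

## 2. PROBLEM FORMULATION

### 2.1 Vehicle Model

In [1], the speed $V$ and propulsive force $F$ obey
$$M\dot V=F-\tfrac12\rho C_dA_fV^2-\mu Mg,\qquad \dot F=u.$$
The fuel rate at power $P=VF$ is $P\big(\beta_0+\frac\gamma2(P-P_0)^2\big)$. All parameters are positive.

Fix a nominal speed $V_0$. We measure speed, power, time, and fuel rate in units of $V_0$, $P_0$, $MV_0^2/P_0$, and $\gamma P_0^3$. The model becomes
$$\dot v=F-D(v),\quad \dot F=u,\quad D=m+\kappa v^2,\quad f(P)=bP+\tfrac12P(P-1)^2, \tag{1}$$
where $f$ is the fuel rate and
$$m=\frac{\mu MgV_0}{P_0},\qquad \kappa=\frac{\rho C_dA_fV_0^3}{2P_0},\qquad b=\frac{\beta_0}{\gamma P_0^2}.$$
The cruising power is $p(v)=vD(v)$. Write $p_0=p(1)$, $p_1=p'(1)$, and $\varepsilon=1-p_0$. Let $V^{\rm crit}$ and $\bar V$ be the nominal speeds at which $p_0=2/3$ and $p_0=1$.

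The *Caravan* is the vehicle of Table 1 in [1]. In SI units, with fuel in grams, it has $M=1605$, $A_f=2$, $C_d=0.33$, $\mu=0.009$, $\beta_0=6.5\times10^{-5}$, $P_0=30000$, and $\gamma=1.1\times10^{-13}$. We take $g=9.81$ and read the printed air density "120" as $1.20$. This gives $b=65/99$, $\bar V\approx39.5$ m/s, and $V^{\rm crit}\approx33.75$ m/s, consistent with the 33.8 m/s reported in [1].

### 2.2 Optimal Control Problem

The objective is the time average of $f(P)-Cv+\frac12Ru^2$. The weight $C=f'(p_0)p_1$ makes $v=1$ stationary. The dimensional jerk penalty is $\gamma M^2V_0^6R/P_0$.

A *cycle* is a periodic $v\in H^2_{\rm loc}$ with $F\ge0$ and $v\ge0$. The second constraint is implicit in [1]. A *loop* is a cycle whose period consists of one ascending branch ($\dot v>0$), one descending branch ($\dot v<0$), and two turning points. Set
$$x=v-1,\qquad w=\dot v,\qquad z=\ddot v,\qquad q=vw=P-p(v),$$
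$$U(v)=f(p(v))-f(p_0)-Cx,\qquad K=U''(1).$$
We assume that the nominal speed is the unique, nondegenerate best steady speed:
$$U(v)\ge\tfrac12K_0x^2\quad\text{for all } v\ge0,\text{ with some }K_0>0. \tag{A}$$
We will verify (A) in the settings of Theorems 2 and 3.

Let $E_R$ be the cost of a cycle over its period $T$, minus the cost of cruising for the same time. Expanding the cubic $f$ about $p(v)$ and dropping a total derivative gives
$$E_R=\int\big(G+\tfrac12Ru^2\big)dt,\qquad G=U+\tfrac12q^2(P+2p-2)=U+aw^2+\tfrac12v^3w^3, \tag{2}$$
where $a=v^2(\frac32p-1)$. We also use (2) to define $E_R$ on trajectories that are not closed.

For cycles, substituting $u=z+2\kappa vw$ and integrating by parts gives
$$E_R=\int\big(\tfrac12Rz^2+U+A_2w^2+A_3w^3\big)dt,\quad A_2=a+2R\kappa^2v^2,\quad A_3=\tfrac12v^3-R\kappa. \tag{3}$$
Expanding $f$ about $p_0$ instead gives
$$E_0=\int\Big(f'(p_0)\,\kappa x^2(v+2)+\tfrac12(P-p_0)^2(P-2\varepsilon)\Big)dt. \tag{4}$$

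### 2.3 Local and Global Thresholds

The second variation of (3) at cruising has symbol $\Pi_R(\omega)=R\omega^4+2A_2(1)\omega^2+K$. The linearized optimality conditions therefore have characteristic equation
$$Rs^4-2A_2(1)s^2+K=0. \tag{5}$$
(The printed Eq. (20) of [1] differs by a sign and a mixed-derivative term.)

The local threshold $R^{\rm crit}$ is the least $R\ge0$ for which $\Pi_R\ge0$. It is zero when $p_0\ge2/3$. Otherwise it is determined by
$$B:=-A_2(1)=1-\tfrac32p_0-2R\kappa^2=\sqrt{RK}, \tag{6}$$
and $\Pi_R$ then vanishes at $\omega^2=K/B$. For $R>R^{\rm crit}$, no root of (5) is imaginary. The roots are then all real if $A_2(1)\ge\sqrt{RK}$, and all nonreal otherwise.

Call a cycle *profitable* if $E_R<0$. The optimal saving and the global threshold are
$$S(R)=\sup_{\rm cycles}\,(-E_R/T),\qquad R^*=\inf\{R\ge0:S(R)=0\}.$$
Since $G$ is bounded below and $E_R$ is affine and nondecreasing in $R$, the function $S$ is finite, convex, and nonincreasing. No cycle is profitable at $R^*$.

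### 2.4 Main Results

Let $\delta=R^*-R\downarrow0$. We name three transitions. The symbol $\asymp$ denotes two-sided bounds with constants independent of $\delta$, and $c$ denotes a positive constant that may change from line to line.

- **Fading.** $R^*=R^{\rm crit}$ and $S\asymp\delta^2$. Profitable loops converge uniformly to cruising in speed and force.
- **Jump.** $R^*>R^{\rm crit}$ and $S\asymp\delta$. The periods and speed amplitudes of profitable loops stay between positive constants. A nonconstant cycle ties with cruising at $R^*$.
- **Thinning.** $R^*>R^{\rm crit}$ and $S\asymp\delta/|\log\delta|$. The speed amplitudes of profitable loops stay bounded away from zero, and their periods are at least $c|\log\delta|$.

Lemma 1 below shows that loops suffice to compute $S$.

**Theorem 1.** *Assume (A). Then $R^{\rm crit}\le R^*<\infty$, and $R^*>0$ if and only if $V_0<\bar V$. If $R^*>R^{\rm crit}$ and the roots of (5) at $R^*$ are nonreal, the transition is a jump.*

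The criterion $V_0<\bar V$ is the classical convexification criterion [2]. It shows that the conclusion of [1] for speeds between $V^{\rm crit}$ and $\bar V$ holds only locally.

**Theorem 2.** *Fix any positive vehicle parameters. For all $V_0<\bar V$ sufficiently close to $\bar V$, (A) holds and the transition is thinning. As $V_0\uparrow\bar V$,*
$$R^*\sim\frac{25\,(6b\kappa+p_1^2)}{256\,b^2\kappa^2}\,(1-p_0)^4. \tag{7}$$

**Theorem 3.** *For the Caravan, (A) holds whenever $V_0\ge10$ m/s. Moreover:*

*(a) For $10\text{ m/s}\le V_0\le V^{\rm crit}$, either $R^*=R^{\rm crit}$ or the transition is a jump.*

*(b) The transition is a jump for $10\le V_0\le15$ m/s, and on an open interval containing $V^{\rm crit}$.*

*(c) On an open interval containing 25 m/s, the transition is fading, and every cycle satisfies*
$$E_{R^{\rm crit}}\ge0.014\int(v-1)^4\,dt. \tag{8}$$

## 3. ANALYSIS OF PROFITABLE CYCLES

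This section assumes (A). Unmarked norms are $L^2$ norms over one period.

### 3.1 Reduction to Loops

**Lemma 1.** *If $S(R)>0$, it is the supremum of $-E_R/T$ over loops.*

*Proof.* Adding a small positive constant to $v$ makes both constraints strict. We can therefore approximate any cycle in $H^2$ by a smooth cycle whose critical points are nondegenerate and have distinct values.

Suppose this cycle has at least four monotone branches, and choose one with the shortest speed range $[v_1,v_2]$. Its two neighbors run in the same direction as each other, and both cover $[v_1,v_2]$. View their values of $|w|$ as functions of $v$ on this interval. One vanishes only at $v_1$ and the other only at $v_2$, so they agree somewhere in between.

Cutting at this common state produces two cycles, each with fewer turning points. Repeating the cut yields finitely many loops. Both $E_R$ and $T$ are additive, so one of these loops has at least the original average saving. ∎

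**Lemma 2.** *Let $\Gamma=\max_{v\ge0}v^2(1-p(v))$. Then $R^*\le\Gamma^2/K_0$. A cycle that is profitable at $R>0$ satisfies*
$$\|u\|\le2\Gamma\|x\|/R,\qquad T^2\ge2\pi^2R/\Gamma. \tag{9}$$
*For $R$ bounded away from zero, profitable loops have uniformly bounded $\|u\|$, $\|x\|_{H^2}$, and $\sup(|x|+|w|)$.*

*Proof.* Since $P\ge0$, we have $G\ge U-\Gamma w^2$. Integration by parts gives $\|w\|^2=-\int xu\,dt$. Hence
$$E_R\ge\tfrac12K_0\|x\|^2-\Gamma\|x\|\|u\|+\tfrac12R\|u\|^2,$$
which gives the bounds on $R^*$ and $\|u\|$. Since $u$ has mean zero, the same identity and Wirtinger's inequality give $\|w\|\le T\|u\|/2\pi$. This gives the bound on $T$.

Next, $G-U$ is negative only if $P+2p<2$. In that case $p<1$ and $|q|<2$, so
$$G-U\ge-2v|w|\ge-4.$$
A loop passes each speed at most twice, so the integral of the negative part of $G-U$ is bounded by a constant. Thus $\|x\|$, $\|u\|$, and consequently $\|w\|$ are bounded on profitable loops.

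Also $U\le4$ at some time, so $\sup x^2\le 8/K_0+2\|x\|\|w\|$ is bounded. It follows that $z=u-2\kappa vw$ is bounded in $L^2$. Finally, $\sup w^2\le2\|w\|\|z\|$. ∎

### 3.2 Limits at the Threshold

An *excursion* is an admissible trajectory with $x\in H^2(\mathbb R)$. It leaves cruising and returns asymptotically.

For small $r$, two states with $|x|+|w|\le r$ can be joined in unit time by a cubic polynomial. The connecting arc is admissible and costs $O(r^2)$. Closing a trajectory in this way gives two facts:

- An arc with both ends within $r$ of cruising has $E_{R^*}\ge-O(r^2)$.
- Every excursion has $E_R\ge0$ for $R\ge R^*$.

**Lemma 3.** *Suppose $R^*>R^{\rm crit}$, and let $v_n$ be loops that are profitable at $R_n\uparrow R^*$. Along a subsequence, one of the following holds.*

*(i) The periods converge, and the loops converge in $C^1$ to a nonconstant cycle with $E_{R^*}=0$.*

*(ii) The periods diverge, the roots of (5) at $R^*$ are real, and there is a nonconstant excursion with $E_{R^*}=0$ and exponentially decaying tails.*

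*Proof.* By Lemma 2,
$$0\le E_{R^*}(v_n)\le\tfrac12(R^*-R_n)\|u_n\|^2\to0.$$
For $R$ near $R^*$ we have $\Pi_R\ge c(1+\omega^4)$. Parseval's identity and (3) then give an $r_0>0$ such that no cycle with $\sup(|x|+|w|)\le r_0$ is profitable. Take $r_0$ small enough that both constraints are inactive in this region. Translate time so that $|x_n(0)|+|w_n(0)|>r_0$.

If the periods are bounded, Lemma 2 and weak lower semicontinuity give a limit cycle of positive period with $E_{R^*}=0$. It is not $v\equiv1$, and every other constant has positive cost. This is case (i).

Otherwise, a subsequence with $T_n\to\infty$ converges locally, weakly in $H^2$, to a nonconstant excursion $h$. For large $L$, the arc of $v_n$ on $[L,T_n-L]$ has both ends near cruising, so its cost is almost nonnegative. Letting $n\to\infty$ and then $L\to\infty$ gives $E_{R^*}(h)\le0$. Thus $h$ has zero cost and minimizes among excursions.

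On its tails, $h$ therefore solves the fourth-order Euler–Lagrange equation of (3). That equation gives $x^{(4)}=O(|x|+|w|+|z|)$. The tails thus belong to $H^4$ and approach the hyperbolic equilibrium in the four-dimensional phase space. By the stable manifold theorem, they decay exponentially. Neither tail vanishes identically, since ODE uniqueness would extend the zero solution to a time at which $|x|+|w|=r_0$.

If the roots were nonreal, the tails would spiral and $w$ would change sign infinitely often. This is impossible for a limit of loops with diverging periods. ∎

**Proof of Theorem 1.** Small sinusoids give $R^*\ge R^{\rm crit}$, and Lemma 2 gives finiteness. If $p_0\ge1$, (4) is nonnegative, so $R^*=0$.

If $p_0<1$, choose a smooth periodic $\xi$ with $\xi'>-p_0$, such that $p_0+\xi'$ approximates a square wave with values $0$ and $1$ and mean $p_0$. For $v=1+\tau\xi(t/\tau)$ and small $\tau$, the average $E_0/T$ is close to $bp_0-f(p_0)<0$. This cycle stays profitable for small $R$. The construction also bounds $R^*$ away from zero locally uniformly in $V_0<\bar V$.

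Finally, if $R^*>R^{\rm crit}$ and the roots are nonreal, only case (i) of Lemma 3 can occur. This gives the claims about periods and amplitudes. The tying cycle gives $S\ge c\delta$, and convexity gives $S=O(\delta)$. ∎

## 4. ANALYSIS NEAR THE BEST-EFFICIENCY SPEED

This section proves Theorem 2. In Sections 4.1 and 4.2, asymptotic notation refers to $\varepsilon\downarrow0$ and is uniform over profitable loops. We have
$$U=f'(p_0)\kappa x^2(v+2)+\tfrac12(p-p_0)^2(p-2\varepsilon).$$
For small $\varepsilon$, the last term is negative only where $v<1/2$, and there it is at least $-\varepsilon$. Since $f'(p_0)\to b$, (A) holds uniformly. Also $K-p_1^2=6b\kappa+o(1)$. Define
$$e(x)=\sqrt K\,|x|+p_1x-\varepsilon,\qquad x_\pm=\frac{\pm\varepsilon}{\sqrt K\pm p_1},\qquad I=-\int_{x_-}^{x_+}e\,dx=\frac{\varepsilon^2\sqrt K}{K-p_1^2}.$$
The function $e$ is negative exactly on $(x_-,x_+)$. We show that, to leading order, one glide can earn $I$ while its two switches cost $\frac8{15}\sqrt R$.

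### 4.1 Lower Bound on the Cost

By (4), $E_0\ge\int(cx^2-\varepsilon\mathbf 1_{P<2\varepsilon})\,dt$. Let $Y$ be the set of times at which $P<2\varepsilon$ and $cx^2\le2\varepsilon$. Then
$$E_0\ge\tfrac c2\|x\|^2-\varepsilon|Y|.$$
On $Y$ we have $w\le-1/2$, so $|Y|=O(\sqrt\varepsilon)$ for a loop. A profitable loop therefore has $Y\neq\emptyset$ and $\|x\|^2=O(\varepsilon^{3/2})$. Since $dt\ge|dv|/D(v)$ on the descending branch, it follows that $\sup|x|=O(\sqrt\varepsilon)$.

In particular, $a=\frac12+o(1)$. On the ascending branch,
$$G\ge U+aw^2\ge(1-o(1))\sqrt K\,|x|\,w. \tag{10}$$
On the descending branch, $G\ge\frac12q^2P-(1-p)q^2$, where $1-p=O(\sqrt\varepsilon)$. If $P\ge\varepsilon^{1/4}$, the second term is $o(q^2P)$. If $P<\varepsilon^{1/4}$, we use $q^2=p|q|-P|q|$ and $|q|\ge1/2$. Together these give
$$G\ge(1-o(1))\tfrac12q^2P-\big(\varepsilon-p_1x+o(\varepsilon+|x|)\big)\,|w|\,\mathbf 1_{P<\varepsilon^{1/4}}. \tag{11}$$
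Because $Y\neq\emptyset$, the force on this branch falls from $1+o(1)$ to $o(1)$ and returns. Hence
$$\int\tfrac12(q^2P+Ru^2)\,dt\ge\sqrt R\int|q|\sqrt P\,|dF|\ge\sqrt R\Big(2\int_0^1(1-F)\sqrt F\,dF-o(1)\Big).$$
The last integral equals $4/15$. Let $Z$ be the set of values of $x$ at which the descending branch has $P<\varepsilon^{1/4}$. Adding the contributions of the two branches gives
$$E_R\ge\big(\tfrac8{15}-o(1)\big)\sqrt R+\int_Z\big(e(x)-o(\varepsilon+|x|)\big)dx\ge\big(\tfrac8{15}-o(1)\big)\sqrt R-(1+o(1))I. \tag{12}$$
By Lemma 1, $\sqrt{R^*}\le(\frac{15}8+o(1))I$.

### 4.2 A Matching Trajectory

Fix $r>0$ and a small $\tau>0$, and set $R=r\varepsilon^4$. Let the vehicle coast with $F=0$ from $x_+$ to $x_-$. Next, raise the force along $F=\tanh^2\!\big(t/(2\sqrt R)\big)$ until it reaches $1-\tau$. Then move it linearly, in time $\sqrt R$, to $D(1+x_-)+\sqrt K|x_-|$.

This switch takes time $O(\varepsilon^2)$, during which $G=\frac12F(1-F)^2+O(\varepsilon)$. It therefore costs at most $(\frac4{15}+O(\tau^2)+o(1))\sqrt R$. It ends at a state with $w=\lambda_-|x|$, where $\lambda_-=\sqrt K+O(\varepsilon)$. Continue along $w=\lambda_-|x|$ forever. Make the same construction backward in time from $x_+$.

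The coast costs $\int_{x_-}^{x_+}(p_1x-\varepsilon)\,dx+o(\varepsilon^2)$. The two tails together cost $\int_{x_-}^{x_+}\sqrt K|x|\,dx+o(\varepsilon^2)$. The resulting excursion has
$$E_R\le\big(\tfrac8{15}+O(\tau^2)\big)\sqrt R-I+o(\varepsilon^2).$$
An excursion of negative cost implies $R<R^*$. Since $r$ and $\tau$ are arbitrary, $\sqrt{R^*}\sim\frac{15}8I$, which is (7).

This also locates the profitable loops. If the range of $x$ does not contain $[x_-/2,x_+/2]$, then $Z$ misses $[x_-,x_-/2]$ or $[x_+/2,x_+]$. The last bound in (12) then improves by $c\varepsilon^2$. Thus, for small $\varepsilon$ and $R/R^*$ close to one, every profitable loop covers $[x_-/2,x_+/2]$.

### 4.3 Divergence of the Period

Choose $\lambda$, independently of small $\varepsilon$, so that $\beta(v)=\lambda|x|$ satisfies $U\le\beta^2/8$ for $|x|\le1/2$. Along the curve $w=\beta(v)$, the input is the locally Lipschitz function
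$$\psi(v)=\lambda^2x+2\kappa\lambda v|x|.$$
Now fix a sufficiently small $\varepsilon$ and let $\delta\downarrow0$. Write the ascending branch of a profitable loop as $w(v)$, and replace it by $\min(w,\beta)$. The new trajectory needs infinite time to reach or leave $v=1$ along this branch. It is an excursion, so its cost at $R^*$ is nonnegative.

On each speed interval where $w>\beta$, use $\frac12u^2\ge\psi u-\frac12\psi^2$ and integrate $\psi\,dF$ by parts. Apart from terms that are the same for both trajectories, the original cost on the interval is at least $\int H(v,w)\,dv$, where
$$H(v,w)=\frac{U-\frac12R^*\psi^2}{w}+(a-R^*\psi')\,w+\tfrac12v^3w^2.$$
For the replacement, the corresponding formula holds with equality. Since $a$ is close to $1/2$ and $R^*$ is small,
$$\partial_wH\ge-\tfrac18+a-R^*\psi'\ge\tfrac14\qquad\text{for }w\ge\beta.$$
Together with Lemma 2, this shows that the original loop satisfies
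$$\tfrac14\int(w-\beta)_+\,dv\le E_{R^*}\le\tfrac12\delta\|u\|^2=O(\delta).$$

For $\sqrt\delta\le r\le x_+/4$, it follows that $\int_r^{2r}w\,dx=O(r^2)$. By Cauchy–Schwarz, crossing $[r,2r]$ takes time at least $c$. Summing over dyadic $r$ gives $T\ge c|\log\delta|$. Since $-E_R\le\frac12\delta\|u\|^2=O(\delta)$, Lemma 1 gives $S=O(\delta/|\log\delta|)$.

Here $R^*>0=R^{\rm crit}$, so case (ii) of Lemma 3 supplies an excursion of zero cost. Truncate it at times $\pm O(|\log\delta|)$ and close it, with a total error $O(\delta^2)$. The resulting cycle has $E_R\le-c\delta$. Hence $S\ge c\delta/|\log\delta|$, and Theorem 2 is proved. ∎

## 5. APPLICATION TO THE CARAVAN

This section proves Theorem 3.

### 5.1 Steady Speeds and the Root Locus

Direct differentiation gives
$$\frac{(f\circ p)''}{p''}=b+\tfrac12-5p+6p^2-d\,(2-3p),\qquad d=\frac{m^2}{6\kappa v}-\frac{mv}2. \tag{13}$$
In terms of the physical speed $V=vV_0$ in m/s, we have $d\le0.282/V$, and $d\le0$ for $V\ge11$. The ratio (13) exceeds $0.11$ for all $V\ge1$:

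- For $1\le V\le11$, we have $p<0.07$, and the ratio exceeds $1.156-0.35-0.564$.
- For $V\ge11$ and $p\le2/3$, it is at least $b-13/24>0.114$.
- For $p\ge2/3$, we have $f''(p)\ge0$, so it is at least $f'(p)\ge b-1/6$.

Thus $W=f\circ p-0.11p$ is nonnegative everywhere and convex for $V\ge1$. At 10 m/s, $W\approx0.0597$ and $dW/dV\approx0.00809$, so the tangent there is negative on $[0,1]$. By convexity, the same is true of the tangent at any $V_0\ge10$. Hence $W$ lies above each such tangent, which means
$$U\ge0.11\,\kappa x^2(v+2).$$
This proves (A) with $K_0=0.44\kappa$, and it gives $K\ge0.66\kappa$.

Also $\Gamma\le\max(v^2-\kappa v^5)=0.6\,(0.4/\kappa)^{2/3}$. For $10\le V_0\le34$ we have $\kappa<0.52$, and Lemma 2 yields
$$4\kappa^4R^*/K\le1.462\,\kappa^{2/3}<0.95.$$
At $R^*$, therefore,
$$A_2(1)\le\tfrac32p_0-1+0.98\sqrt{R^*K}.$$
The roots cannot be real when $p_0\le2/3$, so Theorem 1 gives part (a).

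Near $V^{\rm crit}$, the threshold $R^*$ is bounded away from zero, while $R^{\rm crit}$ and $\frac32p_0-1$ tend to zero. Theorem 1 thus gives a jump on both sides of $V^{\rm crit}$.

### 5.2 Speeds from 10 to 15 m/s

Set $R=R^{\rm crit}$ and $\omega^2=K/B$. For $x=r\cos\omega t$, (3) gives
$$E_R/T=\tfrac1{64}\big(U^{(4)}(1)+4\omega^2A_2''(1)\big)r^4+O(r^6).$$
In this speed range, $\kappa\le0.04455$, $p_0\le0.1155$, and $0.0868\le p_1\le0.2046$. By (13), $3\kappa\le K\le7\kappa$. Equation (6) gives $R\le1/K$ and then $B\ge0.797$. Consequently $\omega^2\le9\kappa$ and
$$A_2''(1)=-2B+6p_1+9\kappa\le0.035,$$
$$U^{(4)}(1)=6\kappa\big[(3p_0-2)(18\kappa+4p_1)+18p_1^2\big]\le-17\kappa p_1\le-1.4\kappa.$$
The quartic coefficient is negative, so some cycle is profitable at $R^{\rm crit}$. Hence $R^*>R^{\rm crit}$, and part (a) completes the proof of (b).

### 5.3 An Exact Certificate at 25 m/s

Here $\kappa=0.20625$ and $m=0.118087875$. Set $R=R^{\rm crit}$ and define
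$$\alpha=-\frac{U'''(1)}{6K},\qquad \nu=2\alpha-\frac{A_2'(1)}B,\qquad \zeta=2A_3(1).$$
These definitions and (6) make the low-order cancellations below exact. Decimals are used only to bound the remaining coefficients. Rounded to five places,
$$K=0.26620,\quad B=0.44905,\quad R=0.75749,$$
$$\alpha=0.49173,\quad\nu=0.52213,\quad\zeta=0.68754,$$
and the two polynomials we need are
$$\begin{aligned}U/x^2={}&0.13310-0.13090x+0.15124x^2+0.46006x^3\\&+0.37870x^4+0.16546x^5+0.03948x^6+0.00439x^7,\\ A_2={}&-0.44905+0.20716x+2.68959x^2+3.27088x^3+1.54688x^4+0.30938x^5.\end{aligned}$$

Let $\sigma=-\zeta x-x^2$, $\eta(w)=w\min(w,\frac13)$, and $\bar\eta(w)=\int_0^w\eta$. Define the $C^1$ functions
$$\varphi=\begin{cases}x-\alpha x^2,&x\ge0,\\ x-\alpha x^2-x^3-0.7x^4,&x\le0,\end{cases}\qquad \chi=\begin{cases}\nu/v,&x\ge0,\\ \nu(1-x),&x\le0.\end{cases}$$
Put $\theta=B\varphi+\sigma w-R\chi\eta$ and $\Theta=\int_0^w\theta\,dw$. In (3), use
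$$\tfrac12Rz^2\ge-z\theta-\frac{\theta^2}{2R},\qquad -z\theta=w\,\partial_v\Theta-\frac{d\Theta}{dt}.$$
The terms $d\Theta/dt$ and $\varphi\sigma w$ integrate to zero. Since $B^2=RK$, we obtain
$$E_R\ge\int(N_0+w^2Q)\,dt,\qquad N_0=U-\tfrac12K\varphi^2,$$
where
$$w^2Q=\Big(A_2+B\varphi'-\frac{\sigma^2}{2R}\Big)w^2+\Big(A_3+\frac{\sigma'}2\Big)w^3+(B\varphi+\sigma w)\chi\eta-R\chi'w\bar\eta-\frac R2\chi^2\eta^2.$$
For $w\le1/3$, this reduces to $Q=N_2+N_3w+N_4w^2$, with
$$N_2=A_2+B(\varphi'+\chi\varphi)-\frac{\sigma^2}{2R},\quad N_3=A_3+\frac{\sigma'}2+\chi\sigma,\quad N_4=-R\Big(\frac{\chi'}3+\frac{\chi^2}2\Big).$$
We prove that $N_0\ge0.014x^4$ and $Q\ge0$ on the whole admissible region $v\ge0$, $w\ge-D(v)$. We will use the identity
$$A_3+\tfrac12\sigma'=\tfrac12(x+3x^2+x^3).$$

**Case 1: $x\ge0$ and $w\le1/3$.** The polynomial $N_0/x^4$ has positive coefficients and constant term greater than $0.11$. Using $\chi\varphi\ge\nu\big(x-(1+\alpha)x^2\big)$, we find
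$$N_2\ge x^2(2.02+2.36x+0.88x^2+0.30x^3),\qquad N_4\ge0.028/v^2,$$
$$N_3=nx+\tfrac32x^2+\tfrac12x^3,\qquad n=\tfrac12-\nu\,\frac{\zeta+x}{1+x},\qquad |n|\le0.15.$$
Completing the square gives $nxw+N_4w^2\ge-0.21x^2v^2$. Also $w\ge-(0.33+0.42x+0.21x^2)$. Hence
$$N_3w+N_4w^2\ge-x^2(0.705+1.215x+0.735x^2+0.105x^3),$$
and $Q\ge0$.

**Case 2: $y=-x\in[0,1]$ and $w\le1/3$.** Expansion gives
$$\begin{aligned}N_0&=y^4(0.3853-0.5155y+0.1540y^2+0.0209y^3-0.0257y^4-0.0044y^5),\\ N_2&=y^2(0.6807-0.9867y+0.9571y^2-0.4735y^3),\\ N_3&=-0.1410y+1.3369y^2-1.0221y^3,\\ N_4&=0.0286-0.2065y-0.1033y^2.\end{aligned}$$
The factor $N_0/y^4$ decreases on $[0,1]$ and exceeds $0.014$ at $y=1$. Also
$$N_2\ge y^2(0.68-0.99y+0.48y^2)\ge0.$$
Since $D\le0.33-0.2y$, we have $|w|\le1/3$, and so
$$N_4w^2\ge0.028w^2-|w|(0.069y+0.035y^2).$$

If $w\ge0$, then
$$N_3w+N_4w^2\ge0.028w^2+wy\,(-0.211+1.30y-1.03y^2).$$
The last bracket is positive on $[0.2,1]$. For $y\le0.2$, the right side is at least $-0.40y^2$, while $N_2\ge0.48y^2$. Thus $Q\ge0$.

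If $w<0$, then $N_3w+N_4w^2\ge-|w|\,y^2(1.38-y)$. Using $|w|\le0.33-0.2y$ gives
$$Q\ge y^2(0.224-0.384y+0.28y^2)\ge0.$$

**Case 3: $w>1/3$.** It suffices to show that $Q$ increases with $w$. Here $\eta=w/3$ and $\bar\eta=w^2/6-1/162$. Since $\chi'<0$,
$$\partial_wQ\ge\tfrac12(x+3x^2+x^3)+\tfrac16R|\chi'|-3B\chi\max(\varphi,0).$$
For $x\le0$ we have $\varphi\le0$, and the right side is at least $-\frac1{16}+0.065>0$. For $x\ge0$, the bounds $\chi\varphi\le\nu x$ and $v^{-2}\ge1-2x$ show that it is at least $0.065-0.34x+1.5x^2>0$.

This proves (8), and hence $R^*=R^{\rm crit}$. The cancellations are identities in the parameters, and every rounded coefficient bound has slack. The proof therefore also applies to all $V_0$ sufficiently close to 25 m/s.

It remains to identify the transition. By (8) and (9), a profitable cycle satisfies
$$0.014\int x^4dt\le\tfrac12\delta\|u\|^2=O(\delta)\int x^2dt.$$
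By Cauchy–Schwarz, the time average of $x^2$ is $O(\delta)$. So is that of $u^2$, and therefore $S=O(\delta^2)$. Conversely, $x=r\cos\omega t$ with $\omega^2=K/B$ gives $E_R/T\le-c\delta r^2+O(r^4)$. Taking $r^2$ to be a small multiple of $\delta$ yields $S\ge c\delta^2$.

For profitable loops, Lemma 2 further gives $\int x^4dt=O(\delta)$, with periods bounded below and $H^2$ norms bounded above. Interpolation then shows that $x$ and $w$ tend to zero uniformly. This completes the proof of Theorem 3. ∎

## 6. CONCLUSIONS

A single vehicle model exhibits three different transitions from PnG to cruising. As the Caravan's nominal speed rises from 10 m/s toward 39.5 m/s, one meets intervals of jump, fading, jump, and thinning, in that order.

Two conclusions follow. First, the linearized threshold can be globally exact. At 25 m/s, no periodic trajectory of any amplitude beats cruising at $R^{\rm crit}$, and the last profitable loops never coast. At 10–15 m/s, and between $V^{\rm crit}$ and $\bar V$, the same test misses profitable cycles.

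Second, the root locus remains informative when the local threshold is wrong. Under (A), nonreal roots at the true threshold then force a jump, so glides can become infinitely rare only where the roots are real.

We have not located the boundaries between the regimes. The intervals around 25 m/s, around $V^{\rm crit}$, and below $\bar V$ are shown to exist, but their endpoints remain to be determined.

## REFERENCES

[1] C. A. Whitehair, M. A. K. Denlinger, and H. K. Fathy, "Pulse-and-glide driving with drivability constraints: A Pontryagin approach," arXiv:2012.11435.

[2] E. G. Gilbert, "Vehicle cruise: Improved fuel economy by periodic control," *Automatica* 12, 159–166, 1976.

[3] S. E. Li, X. Hu, K. Li, and C. Ahn, "Mechanism of vehicular periodic operation for optimal fuel economy in free-driving scenarios," *IET Intelligent Transport Systems* 9, 2015.

[4] D. Shen, D. Karbowski, and A. Rousseau, "Fuel-optimal periodic control of passenger cars in cruise based on Pontryagin's minimum principle," *IFAC-PapersOnLine*, 2018.

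[5] T. Chambrion and G. Millerioux, "Hybrid control for low-regular nonlinear systems: Application to an embedded control for an electric vehicle," arXiv:1707.07996.

[6] S. Bittanti, G. Fronza, and G. Guardabassi, "Periodic control: A frequency domain approach," *IEEE Trans. Automatic Control* 18, 1973.

[7] F. Colonius, "Optimal periodic control: A scenario for local properness," *SIAM J. Control Optim.* 26, 1988.

[8] A. Leizarowitz and V. J. Mizel, "One dimensional infinite-horizon variational problems arising in continuum mechanics," *Arch. Rational Mech. Anal.* 106, 161–194, 1989.

[9] M. Marcus and A. J. Zaslavski, "The structure of extremals of a class of second order variational problems," *Ann. Inst. H. Poincaré Anal. Non Linéaire* 16, 593–629, 1999.

[10] V. J. Mizel, L. A. Peletier, and W. C. Troy, "Periodic phases in second-order materials," *Arch. Rational Mech. Anal.* 145, 343–382, 1998.

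[11] M. A. Peletier, "Generalized monotonicity from global minimization in fourth-order ordinary differential equations," *Nonlinearity* 14, 1221–1238, 2001.

[12] R. D. Benguria, I. Catto, J. Dolbeault, and R. Monneau, "Oscillating minimizers of a fourth order problem invariant under scaling," arXiv:math/0311192.

[13] W. D. Kalies, J. Kwapisz, and R. C. A. M. VanderVorst, "Homotopy classes for stable connections between Hamiltonian saddle-focus equilibria," *Comm. Math. Phys.* 193, 1998.

[14] L. Modica, "The gradient theory of phase transitions and the minimal interface criterion," *Arch. Rational Mech. Anal.* 98, 1987.

[15] S. Müller, "Singular perturbations as a selection criterion for periodic minimizing sequences," *Calc. Var. Partial Differential Equations* 1, 1993.

[16] P. Bak, "Commensurate phases, incommensurate phases and the devil's staircase," *Rep. Prog. Phys.* 45, 1982.
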